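\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\qmdp}{$Q_{\mathrm{MDP}}$}

\title{Constant-Factor Optimal Sleep--Scheduling in Wireless Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tracking of a Markovian intruder by $N$ sensors that save energy by sleeping on timers and cannot be woken early. The choice of timers is a partially observable Markov decision process (POMDP) with exponentially many states and actions, and the algorithms proposed for it so far have no bound on their distance from optimality. We give a polynomial-time algorithm whose cost is at most $2+\sqrt2+\epsilon$ times the optimum, for every mobility model, every energy price, and both the average and the discounted criterion. The bound holds even against a controller that is always told where the intruder is. The main device is a roll call: sensors that wake while the intruder is lost are given a common, randomly chosen time at which to wake again. For the average cost, the same factor is attained without knowing the mobility model and without ergodicity assumptions. For the discounted cost, we show that no polynomial-time approximation scheme exists unless $\mathrm{P}=\mathrm{NP}$, and that the standard \qmdp{} and FCR policies can be worse than optimal by an arbitrary factor. Finally, with $k$ intruders, the worst-case ratio between the partially and fully observed optimal costs is $\Theta(\sqrt k)$, and the upper bound is again attained in polynomial time.
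\end{abstract}

\section{Introduction}

The useful life of a wireless sensor network (WSN) is set by its batteries, so most of its sensors should sleep most of the time. When the network has to follow an intruder, this saving is paid for in tracking errors. This paper asks how close an efficient algorithm can come to the best balance between the two.

We work in the model of Fuemmeler and Veeravalli \cite{fv08}, with the long-run objectives of Prashanth, Chatterjee and Bhatnagar \cite{pcb}. The field consists of $N$ cells with one sensor each, and the intruder moves between cells as a Markov chain. A central controller tells each awake sensor how long to sleep, and cannot reach it again until that time has passed. Every awake sensor costs $c$ per time slot, and every slot in which the intruder goes undetected costs $1$.

If the controller always knew the intruder's location, the problem would split into $N$ small problems, one per sensor \cite{fv08}. The difficulty is that a miss also deprives the controller of information. Sensors that wake during a miss receive poorly chosen timers, these cause further misses, and none of the timers can be revoked. One might therefore expect a single miss to have a very large cost. The algorithms of \cite{fv08} leave this feedback out of their planning. The Q-learning algorithm of \cite{pcb} has a convergence guarantee, but its limit is not compared with the optimal policy.

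We show that the feedback costs only a constant factor. The reason is the same restriction that makes the problem hard. Since sensors cannot be woken, even a fully informed controller must pay for a wake-up before it can pass information to a sensor. These wake-ups are enough to pay for finding a lost intruder.

Our contributions are the following, where $\rho=2+\sqrt2$.\\
\begin{inparaenum}[\bfseries(i)]
\item We give a polynomial-time policy whose average or discounted cost is within a factor $\rho+\epsilon$ of the fully informed optimum, and hence of the POMDP optimum (Theorem \ref{thm:main}). The argument also controls the energy use of every individual sensor, which is what determines network lifetime (Corollary \ref{cor:life}).\\
\item When the mobility model is unknown, we obtain the same factor over every horizon, up to a polynomial additive term that depends on neither the horizon nor the model (Theorem \ref{thm:learn}).\\
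\item For $k$ intruders, a case left open in \cite{pcb}, we show that partial observability costs a factor $\Theta(\sqrt k)$ in the worst case, and we give a polynomial-time $O(\sqrt k)$-approximation (Theorem \ref{thm:multi}).\\
\item We show that a constant factor is the right kind of guarantee. Approximating the optimal discounted cost within some constant larger than $1$ is NP-hard (Theorem \ref{thm:hard}), and against the informed optimum no factor below $e/(e-1)$ is possible (Theorem \ref{thm:gap}).
\end{inparaenum}

Section \ref{sec:related} discusses earlier work. Sections \ref{sec:model} and \ref{sec:obj} set up the model and the objectives. Section \ref{sec:alg} presents the algorithm and its guarantee. Sections \ref{sec:learn} and \ref{sec:multi} treat an unknown mobility model and multiple intruders. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:conc} concludes. Complete proofs are in the appendices.

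\section{Related Work}
\label{sec:related}

The timer model is due to \cite{fv08}, which introduced the FCR policy and adapted the \qmdp{} heuristic of \cite{lck} to it. That paper also observed that the fully informed problem decomposes over sensors and bounds the optimal cost from below. The model was extended to several objects in \cite{fv10} and to general sensing in \cite{fav}. In these works the policies are assessed by simulation. In \cite{pcb}, a two-timescale Q-learning algorithm with linear function approximation is shown to converge to an invariant set of a differential inclusion, and an estimator of the mobility model is tested empirically. A different model, in which the active sensors are chosen afresh in every slot, has been treated by point-based methods \cite{avf}, tree search \cite{dpb} and an MDP reformulation \cite{track}.

General POMDPs are hard to solve and to approximate \cite{pt,lgm}. Constant-factor algorithms are known for some structured families. The closest in spirit are those of \cite{gms} for restless bandits, which are also analyzed against a relaxation that decomposes.

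Our work relates to this literature as follows.\\
\begin{inparaenum}[\bfseries(i)]
\item To our knowledge, no approximation guarantee was known for the timer model, and neither was a bound on the gap in the lower bound of \cite{fv08}. We use the per-sensor decomposition of \cite{fv08} as a subroutine.\\
\item The arms in \cite{gms} evolve independently. Here all sensors observe one process, and a detection by one of them changes the forecasts of all the others.\\
\item The restart mechanism of \cite{dpb} recovers a lost intruder by switching on all plausible sensors, which timers do not permit. Common wake-up schedules are familiar from medium access protocols \cite{smac}. What is new here is the choice of participants, the law of the wake-up time, and the analysis.\\
\item Balancing a fixed cost against an accumulating one is a standard idea in online algorithms and inventory control \cite{dgs,lprs}, and the timer rule of Section \ref{sec:multi} is of this kind. Section \ref{sec:learn} uses the known-state argument of \cite{ks,bt}. The example behind Theorem \ref{thm:gap} reduces to a classical inspection problem \cite{bhp}.
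\end{inparaenum}

\section{POMDP Formulation}
\label{sec:model}

The intruder's location $l_t\in\{1,\dots,N\}$ is a Markov chain with an arbitrary transition matrix $P$. Let $A_t$ be the set of sensors awake in slot $t$. All sensors are awake in slot $0$. The controller observes $l_t$ if $l_t\in A_t$, and otherwise learns only that $l_t\notin A_t$. It then gives each sensor in $A_t$ its next wake time, an element of $\{t+1,t+2,\dots,\infty\}$. For an energy price $c\in(0,1)$, the single-stage cost is
\begin{equation}
\label{eq:cost}
g_t=c\,|A_t|+\I{l_t\notin A_t}.
\end{equation}
Either some sensor is awake or the intruder is missed, so $g_t\ge c$ always.

A policy is \emph{admissible} if its decisions depend only on the observations so far and on its own randomization. An \emph{informed} policy may in addition use $l_0,\dots,l_t$ in slot $t$. It still cannot wake a sleeping sensor, and it pays the same cost \eqref{eq:cost}. We write $\mathcal F_t$ for the history of locations and decisions up to the end of slot $t$. Under either kind of policy, the next wake time of every sensor is $\mathcal F_t$-measurable, and $l_{t+1}$ has law $P(l_t,\cdot)$ given $\mathcal F_t$. When comparing two policies, we run them on the same trajectory with independent randomization and let $\mathcal F_t$ contain both histories.

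\section{Average and Discounted Cost Settings}
\label{sec:obj}

The two objectives are
\[
J_\gamma(\pi)=\E_\pi\sum_{t\ge1}\gamma^tg_t\quad(0<\gamma<1),
\qquad
J_1(\pi)=\limsup_{T\to\infty}\frac1T\,\E_\pi\sum_{t=1}^Tg_t .
\]
As in \cite{fav}, slot $0$ is not counted, since no policy can affect its cost. Let $J^*_\gamma$ be the infimum of $J_\gamma$ over admissible policies and $J^\circ_\gamma$ its infimum over informed policies. Then $J^\circ_\gamma\le J^*_\gamma$ for all $\gamma\in(0,1]$. This is the observable-after-control lower bound of \cite{fv08}.

\section{The Roll-Call Algorithm}
\label{sec:alg}

\subsection{Need for a recovery mechanism}

Consider a sensor that wakes while the intruder is lost. If it stays awake until the intruder is found, the energy cost can be very large. If it sleeps for long, it may be the very sensor that would have found the intruder. We let all such sensors wake together, after a delay comparable to the cost of waking them.

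If this roll call finds the intruder, its participants are released, and we charge its cost to the wake-ups that made them participants. If it fails, the intruder is in the cell of a sleeping sensor whose timer was set with exact knowledge of the location. Misses of this kind also occur under an informed policy. We make the delay geometric, so that a roll call is a random sample of the slots. Failed roll calls can then be frequent only if such misses are frequent.

\subsection{Algorithm structure}

Time is divided into frames of $H\ge2$ slots. Within a frame we use local time $t=0,\dots,H$, where slot $H$ is slot $0$ of the next frame. All sensors are awake in slots $0$ and $H$. Slots $1,\dots,H-1$ are called \emph{inner}.

Algorithm \ref{alg:rc} takes prices $\kappa_i>0$, a parameter $\beta>0$, and a deterministic \emph{timer rule} $\tau_i(t,x)\in\{t+1,\dots,H\}$. We write $\kappa(A)=\sum_{i\in A}\kappa_i$. For later use, we allow it to follow a group of intruders, with $l_t$ the vector of their locations. A slot is \emph{tracked} if every member of the group is in the cell of an awake sensor.

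\begin{algorithm}[h]
\caption{One frame of the roll-call algorithm}
\label{alg:rc}
\begin{algorithmic}[1]
\STATE $R\leftarrow0$.
\FOR{$t=0,1,\dots,H-1$}
\IF{slot $t$ is tracked}
\STATE Give each $i\in A_t$ the wake time $\tau_i(t,l_t)$ and mark it \emph{regular}.
\ELSE
\IF{$R\le t$}
\STATE Draw $G\in\{1,2,\dots\}$, geometric with success probability $\beta/(\beta+\kappa(A_t))$, and set $R\leftarrow t+G$.
\ENDIF
\STATE Give each $i\in A_t$ the wake time $\min(R,H)$ and mark it \emph{waiting}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm uses $l_t$ only when it has been observed, so it is admissible. It maintains no belief vector.

\subsection{Timer selection}
\label{sec:timers}

For one intruder, the timer rule solves the informed problem of each sensor, with a price $a_i=(3+1/\beta)\kappa_i$ per wake-up and $b=1+\beta$ per miss. Set $Q^i_{H-1}(x,H)=0$ and, working backwards in $t$,
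\begin{equation}
\label{eq:dp}
\begin{aligned}
V^i_t(x)&=\min_{t<s\le H}Q^i_t(x,s),\\
W^i_t(x,s)&=\begin{cases}\gamma^ta_i+V^i_t(x),&s=t,\\ \gamma^tb\,\I{x=i}+Q^i_t(x,s),&t<s\le H,\end{cases}\\
Q^i_{t-1}(x,s)&=\sum_yP(x,y)\,W^i_t(y,s),\qquad t\le s\le H .
\end{aligned}
\end{equation}
Here $s$ is the next wake time of sensor $i$. We let $\tau_i(t,x)$ be a minimizer in the first line. The tables are computed once, in $O(N^3H^2)$ arithmetic operations.

\subsection{Performance of the roll-call algorithm}

The analysis has two steps. The first bounds the whole cost by the part that is incurred by regular sensors. For an inner slot $t$, with the marks as they stand when the slot begins, let $E_t$ be the total price of the awake regular sensors. Let $M_t$ be the indicator that some intruder is in the cell of a sleeping regular sensor.

\begin{lemma}
\label{lem:rc}
For every timer rule, every group of intruders and every $\gamma\in(0,1]$, Algorithm \ref{alg:rc} satisfies
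\[
\E\sum_{t=1}^{H-1}\gamma^t\big(\kappa(A_t)+\I{t\text{ is not tracked}}\big)
\le\E\sum_{t=1}^{H-1}\gamma^t\big((3+1/\beta)E_t+(1+\beta)M_t\big).
\]
\end{lemma}

The second step shows that, under the rule \eqref{eq:dp}, the right-hand side is at most the correspondingly weighted cost of any informed policy. Both weights equal $\rho=2+\sqrt2$ when $\beta=1+\sqrt2$. This gives the main result.

\begin{theorem}
\label{thm:main}
Let $\epsilon\in(0,1)$. Let $\pi$ run Algorithm \ref{alg:rc} in every frame, with $H=\lceil N/\epsilon\rceil$, $\kappa_i=c$, $\beta=1+\sqrt2$ and the timer rule \eqref{eq:dp}. For every $P$, $l_0$, $c\in(0,1)$ and $\gamma\in(0,1]$,
\[
J_\gamma(\pi)\le(2+\sqrt2+\epsilon)\,J^\circ_\gamma\le(2+\sqrt2+\epsilon)\,J^*_\gamma .
\]
The policy is computed in $O(N^5/\epsilon^2)$ arithmetic operations. In particular, $J^*_\gamma\le(2+\sqrt2)J^\circ_\gamma$.
\end{theorem}

The theorem also holds for the total cost criterion of \cite{fv08}, as explained after its proof.

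Network lifetime is governed by the busiest sensor, so we also want a guarantee for each sensor separately. Define the duty cycles and the miss rate of a policy by
\[
d_i(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\nolimits_\pi(i\in A_t),\qquad
m(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\nolimits_\pi(l_t\notin A_t).
\]

\begin{corollary}
\label{cor:life}
For every informed policy $\mu$ and all $\beta,\epsilon>0$, there is an admissible policy $\pi$ with
\[
m(\pi)\le(1+\beta)\,m(\mu)+\epsilon
\quad\text{and}\quad
d_i(\pi)\le(3+1/\beta)\,d_i(\mu)+\epsilon\ \text{ for all }i .
\]
\end{corollary}

For example, up to $\epsilon$, any informed schedule can be matched under partial observation with twice the miss rate and four times the energy use at each sensor. The proofs are in Appendix \ref{app:main}.

\section{Unknown Mobility Model}
\label{sec:learn}

Detections are a biased sample of the intruder's moves, because the timers determine which moves are seen. We therefore estimate $P$ from occasional frames in which everything is seen. Set
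\[
H=\lceil4N/\epsilon\rceil,\qquad\eta=\frac{\epsilon}{4N},\qquad n=\Big\lceil\frac{16\rho^2N^5H^2}{\epsilon^2c^2}\Big\rceil .
\]
Each frame is declared \emph{exploratory} with probability $\eta$, independently of everything else. In such a frame all sensors stay awake. For each cell $x$, we store the first $n$ transitions out of $x$ that occur in exploratory frames, and we call $x$ \emph{known} once $n$ have been stored. The row $\hat P(x,\cdot)$ is their empirical distribution if $x$ is known, and is uniform otherwise. In every other frame we run Algorithm \ref{alg:rc} with $\kappa_i=c$, $\beta=1+\sqrt2$ and the rule \eqref{eq:dp} computed from $\hat P$ and $\gamma=1$.

\begin{theorem}
\label{thm:learn}
Let $\epsilon\in(0,1)$ and let $\pi$ be the policy just described. For every $P$, every horizon $T$ and every informed policy $\mu$, which may depend on $P$ and $T$,
\[
\E_\pi\sum_{t=1}^Tg_t\le(2+\sqrt2+\epsilon)\,\E_\mu\sum_{t=1}^Tg_t+O\Big(\frac{N^{12}}{c^2\epsilon^7}\Big),
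\]
with an absolute implied constant. Hence $J_1(\pi)\le(2+\sqrt2+\epsilon)J_1^*$ for every $P$.
\end{theorem}

The chain may be reducible, periodic or slowly mixing. We have not tried to reduce the degree of the additive term. The proof is in Appendix \ref{app:learn}.

\section{Multiple Intruders}
\label{sec:multi}

Suppose now that $k$ intruders move independently, with locations $l^a_t$ and known transition matrices $P_a$. An awake sensor reports which intruders are in its cell, and
\[
g_t=c\,|A_t|+\sum_{a=1}^k\I{l^a_t\notin A_t}.
\]
Informed policies see all $k$ locations. Two new difficulties arise. The recursion \eqref{eq:dp} now ranges over $N^k$ location vectors, and slots in which every intruder is detected may be rare.

Let $h=\lceil\sqrt k\rceil$ and split the intruders into at most $h$ groups of size at most $h$. For each group $\mathcal G$ we run a separate copy of Algorithm \ref{alg:rc}, with $H=\lceil N/\epsilon\rceil$, $\kappa_i=\kappa=c/h$ and $\beta=1$. Each copy keeps its own timers and uses only the reports of the sensors that it has scheduled. A physical sensor is always set to the earliest of its timers. This is feasible because a timer changes only when it expires, and the sensor is then awake.

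In place of \eqref{eq:dp}, a sensor sleeps until its expected number of visits outweighs a wake-up. With $p_j=\sum_{a\in\mathcal G}P_a^j(l^a_t,i)$, we set $\tau_i(t,l_t)=t+u$, where $u\ge1$ is the least integer such that
\begin{equation}
\label{eq:balance}
\sum_{j=1}^u\gamma^jp_j\ge\kappa\gamma^u\qquad\text{or}\qquad t+u=H .
\end{equation}
This takes time polynomial in $N$, $k$ and $1/\epsilon$.

\begin{theorem}
\label{thm:multi}
\begin{inparaenum}[(i)]
\item For all $\epsilon\in(0,1)$ and $\gamma\in(0,1]$, this policy satisfies $J_\gamma(\pi)\le(6\lceil\sqrt k\rceil+\epsilon)J^\circ_\gamma$.
\item For every $k\ge4$, there is an instance with $k$ intruders and $\gamma<1$ in which $J^*_\gamma\ge(\sqrt k/2-1)J^\circ_\gamma$.
\end{inparaenum}
\end{theorem}

In the instance of part (ii), one wake-up tells an informed sensor the plans of about $\sqrt k$ intruders. An admissible controller learns those plans at widely separated times. The proof is in Appendix \ref{app:multi}.

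\section{Lower Bounds}
\label{sec:lower}

We return to one intruder and take $\gamma<1$. The first result is that the loss of a constant factor cannot be avoided in polynomial time.

\begin{theorem}
\label{thm:hard}
There are constants $\epsilon_0>0$ and $\gamma\in(0,1)$ such that, given $l_0$ and rational $P$ and $c$, it is NP-hard to approximate $J^*_\gamma$ within a factor $1+\epsilon_0$.
\end{theorem}

The cost of a policy can be estimated by simulation. So policies within a factor $1+\epsilon_0/2$ of optimal cannot be computed and executed in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The second result concerns the informed benchmark and the two policies of \cite{fv08}, in their discounted form. Let $p$ be the current belief. Under FCR, an awake sensor $i$ next wakes after the least $u\ge1$ with $[pP^u]_i\ge c$. Under \qmdp{}, it next wakes after the $u\in\{1,2,\dots,\infty\}$ that minimizes
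\begin{equation}
\label{eq:qmdp}
\sum_{j=1}^{u-1}\gamma^j[pP^j]_i+\gamma^u\Big(c+\sum_x[pP^u]_xV^i(x)\Big),
\end{equation}
where $V^i(x)$ is the optimal informed future cost of sensor $i$ when it sets its timer with the intruder at $x$.

\begin{theorem}
\label{thm:gap}
Over discounted instances, the supremum of $J^*_\gamma/J^\circ_\gamma$ is at least $e/(e-1)$. The ratios $J_\gamma(\mathrm{FCR})/J^*_\gamma$ and $J_\gamma(Q_{\mathrm{MDP}})/J^*_\gamma$ are both unbounded.
\end{theorem}

Both theorems are proved in Appendix \ref{app:lower}.

\section{Conclusions and Future Work}
\label{sec:conc}

We showed that the sleep-scheduling POMDP can be solved within a constant factor in polynomial time for every mobility model, and that for the average cost the model need not be known. The algorithm combines per-sensor dynamic programming with one random number per roll call. The worst-case price of partial observability is a constant for one intruder and $\Theta(\sqrt k)$ for $k$ intruders.

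Several questions remain open. The constant for one intruder lies between $e/(e-1)\approx1.58$ and $2+\sqrt2\approx3.41$, and we do not know its value. Our lower bounds are proved for the discounted criterion only. Theorem \ref{thm:multi}(ii) limits comparisons with informed policies, but it does not exclude a better approximation of $J^*_\gamma$ by other means. Finally, our results are worst-case guarantees for disjoint cells and exact detections. Overlapping or noisy sensors, and an empirical comparison with \cite{fv08,pcb}, are natural next steps.

\appendix

\section{Analysis of the roll-call algorithm}
\label{app:main}

\subsection{The cost of recovery}

\begin{proof}[Proof of Lemma \ref{lem:rc}]
On the inner slots, $t\mapsto\gamma^t$ is a nonnegative combination of the functions $t\mapsto\I{t\le T}$ with $T\le H-1$. It therefore suffices to prove the undiscounted inequality with all sums running over $1\le t\le T$, for each such $T$.

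When $R$ is drawn in slot $s$, we say that a \emph{round} opens. It covers the slots $s+1,\dots,R$, and different rounds cover disjoint sets of slots. Its \emph{founders} are the sensors in $A_s$. Its \emph{latecomers} are the sensors marked waiting in slots $s+1,\dots,R-1$. For an inner slot $t$, define:
\begin{itemize}
\item $o_t$, the indicator that some round covers $t$;
\item $z_t$, the indicator that $t$ is the last slot $R$ of a round;
\item $w_t$ and $v_t$, the total prices of the founders and of the latecomers of the round covering $t$, both zero if $o_t=0$.
\end{itemize}

\emph{Step 1: pathwise bounds.} If $o_t=0$, no sensor is waiting when slot $t$ begins. If $o_t=1$, the waiting sensors are all awake when $z_t=1$ and all asleep when $z_t=0$. Consequently,
\begin{equation}
\label{eq:split}
\kappa(A_t)=E_t+z_tv_t+z_tw_t,\qquad
\I{t\text{ is not tracked}}\le M_t+(o_t-z_t)(1-M_t).
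\end{equation}
A sensor becomes a latecomer only by waking as a regular sensor in an earlier slot of the same round. Hence
\begin{equation}
\label{eq:late}
\sum_tz_tv_t\le\sum_tE_t .
\end{equation}
If $z_t=1$ and $M_t=0$, then slot $t$ is tracked and every founder changes from waiting to regular. All sensors are marked regular in slot $0$. So each such change is preceded by its own change from regular to waiting, which happens in an inner slot where the sensor is awake and regular. Hence
\begin{equation}
\label{eq:success}
\sum_tz_tw_t(1-M_t)\le\sum_tE_t .
\end{equation}

\emph{Step 2: a sampling identity.} Let $U_1,U_2,\dots$ be uniform on $[0,1]$, independent of each other and of the intruders. We may realize the geometric draws by ending a round opened in slot $s$ at the first $t>s$ with $U_t\le\beta/(\beta+\kappa(A_s))$.

The timer rule does not depend on $R$. By induction on $t$, the trajectories and $U_1,\dots,U_{t-1}$ determine the awake sets before slot $t$, the marks and regular timers at the start of slot $t$, and the values $o_t$ and $w_t$. They therefore also determine $M_t$. So, given $(o_t,w_t,M_t)$, the variable $z_t$ has mean $o_t\beta/(\beta+w_t)$, and $o_t-z_t$ has mean $o_tw_t/(\beta+w_t)$. For every function $\phi$ on $\{0,1\}$ it follows that
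\begin{equation}
\label{eq:identity}
\E[z_tw_t\,\phi(M_t)]=\beta\,\E[(o_t-z_t)\,\phi(M_t)] .
\end{equation}

\emph{Step 3: conclusion.} Taking $\phi(x)=x$ in \eqref{eq:identity} gives $\E[z_tw_tM_t]\le\beta\,\E M_t$. With \eqref{eq:split}--\eqref{eq:success}, this yields
\[
\E\sum_t\kappa(A_t)\le3\,\E\sum_tE_t+\beta\,\E\sum_tM_t .
\]
Taking $\phi(x)=1-x$ and using \eqref{eq:split} and \eqref{eq:success} yields
\[
\E\sum_t\I{t\text{ is not tracked}}\le\E\sum_tM_t+\frac1\beta\,\E\sum_tE_t .
\]
The sum of these two inequalities is the claim.
\end{proof}

\subsection{Comparison with informed policies}

For use in Appendix \ref{app:learn}, we allow \eqref{eq:dp} to be computed from a transition matrix $\hat P$ in place of $P$. Let $\delta(x)$ be the total variation distance between $P(x,\cdot)$ and $\hat P(x,\cdot)$. Put
\[
K=\max(b,a_1,\dots,a_N),\qquad\Delta=KNH\,\E\sum_{t=0}^{H-2}\delta(l_t).
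\]
In this subsection, expectations are conditional on the history at the start of the frame.

\begin{proposition}
\label{prop:frame}
Let $\pi$ be Algorithm \ref{alg:rc} with this timer rule. Let $\mu$ be any informed policy, with arbitrary timers pending at the start of the frame. Then
\[
\E_\pi\sum_{t=1}^{H-1}\gamma^t\big(\kappa(A_t)+\I{l_t\notin A_t}\big)
\le\E_\mu\sum_{t=1}^{H-1}\gamma^t\big((3+1/\beta)\kappa(A_t)+(1+\beta)\I{l_t\notin A_t}\big)+2\Delta .
\]
\end{proposition}

\begin{proof}
Fix a sensor $i$ and drop the superscript. All values of $W$ lie in $[0,KH]$. So for $t\le H-2$ and any $\mathcal F_t$-measurable $s\in\{t+1,\dots,H\}$,
\begin{equation}
\label{eq:step}
\big|\E[W_{t+1}(l_{t+1},s)\mid\mathcal F_t]-Q_t(l_t,s)\big|\le KH\delta(l_t).
\end{equation}
Under either policy, let $s_t$ be the minimum of $H$ and the first wake time of $i$ after slot $t$.

\emph{The informed policy.} Let $f_t=\gamma^t(a_i\I{i\in A_t}+b\,\I{l_t=i,\ i\notin A_t})$ and $\Phi_t=Q_t(l_t,s_t)$. Since $Q\ge V$, we have $f_{t+1}+\Phi_{t+1}\ge W_{t+1}(l_{t+1},s_t)$. Apply \eqref{eq:step} and telescope, using $\Phi_{H-1}=0$ and $\Phi_0\ge V_0(l_0)$. After summing over $i$, the expectation on the right-hand side of the proposition is at least $\sum_iV_0^i(l_0)-\Delta$.

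\emph{The roll-call policy.} Define $f_t$ as before if $i$ is regular when slot $t$ begins, and let $f_t=0$ otherwise. Summed over $i$, these terms give $\gamma^t((3+1/\beta)E_t+(1+\beta)M_t)$. Let $\Phi_t=Q_t(l_t,s_t)$ if $i$ is regular at the end of slot $t$, and $\Phi_t=V_t(l_t)$ if it is waiting. Because $\tau_i$ is a minimizer, $\Phi_t=V_t(l_t)$ whenever $i\in A_t$, whichever mark $i$ receives.

If $i$ is regular at the end of slot $t$, it follows that $f_{t+1}+\Phi_{t+1}=W_{t+1}(l_{t+1},s_t)$. If it is waiting, then
\[
f_{t+1}+\Phi_{t+1}=V_{t+1}(l_{t+1})\le W_{t+1}\big(l_{t+1},\tau_i(t,l_t)\big),
\qquad Q_t\big(l_t,\tau_i(t,l_t)\big)=\Phi_t .
\]
In both cases \eqref{eq:step} gives $\E[f_{t+1}+\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t+KH\delta(l_t)$. Telescoping and summing over $i$ shows that the right-hand side of Lemma \ref{lem:rc} is at most $\sum_iV_0^i(l_0)+\Delta$. That lemma now completes the proof.
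\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix an informed policy $\mu$ and a frame. By Proposition \ref{prop:frame} with $\Delta=0$, the expected cost of $\pi$ on the inner slots is at most $\rho$ times that of $\mu$. In slot $H$, the policy $\pi$ pays
\[
\gamma^HcN\le\epsilon\sum_{t=1}^H\gamma^tc .
\]
Since $g_t\ge c$, this is at most $\epsilon$ times the cost of $\mu$ on the frame. For $\gamma<1$, sum over frames $j=0,1,\dots$ with weights $\gamma^{jH}$. For $\gamma=1$, average over frames; an incomplete last frame has bounded cost. Finally, take the infimum over $\mu$.
\end{proof}

In the total cost problem of \cite{fv08}, costs stop at an observed exit time $\sigma$ of finite mean. Take $\gamma=1$. The pathwise bounds above hold for sums over $t\le\min(T,\sigma-1)$. The identity \eqref{eq:identity} holds with an extra factor $\I{t<\sigma}$, which is a function of the trajectory. In \eqref{eq:dp}, set $Q$, $V$ and $W$ to zero at the exit state. Slot $H$ costs $cN\Pr(H<\sigma)\le\epsilon\sum_{t=1}^Hc\Pr(t<\sigma)$. The proof is otherwise unchanged.

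\begin{proof}[Proof of Corollary \ref{cor:life}]
Take $\gamma=1$ and $H\ge\max(2,2/\epsilon)$, and fix a frame. The law of the intruder's location at its start does not depend on the policy. To a policy, associate the vector in $\mathbb R^{N+1}$ that lists the expected number of wake-ups of each sensor and then the expected number of misses, all counted over the inner slots. Let $y$ be the vector of $\mu$, with its first $N$ coordinates multiplied by $3+1/\beta$ and its last by $1+\beta$. Let $\mathcal K$ be the convex hull of the vectors of Algorithm \ref{alg:rc} with the rule \eqref{eq:dp}, over all positive prices. This set is bounded, and each of its points is attained by choosing the prices at random at the start of the frame.

Suppose that $y\notin\overline{\mathcal K}+\mathbb R_+^{N+1}$. By separation, there is $\omega\ge0$ with $\omega\cdot y<\min_{v\in\overline{\mathcal K}}\omega\cdot v$. By compactness we may perturb $\omega$ to be strictly positive, and then scale it so that $\omega_{N+1}=1$. This contradicts Proposition \ref{prop:frame} with $\kappa_i=\omega_i$.

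Hence some $v\in\mathcal K$ exceeds $y$ by at most $1$ in each coordinate. Use such a mixture in every frame. Including slot $H$, the excess in each coordinate is at most $2\le\epsilon H$ per frame.
\end{proof}

\section{Analysis for an unknown mobility model}
\label{app:learn}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
The exploratory frames are chosen independently of the trajectory. By the strong Markov property, the stored transitions out of $x$ are independent samples from $P(x,\cdot)$; if fewer than $n$ ever occur, we complete the list with auxiliary independent samples. The expected total variation error of their empirical distribution is at most $\frac12\sum_y\sqrt{P(x,y)/n}\le\frac12\sqrt{N/n}$. So the largest of these $N$ errors, $\delta^*$, satisfies $\E\delta^*\le N^{3/2}/(2\sqrt n)$.

Let $B_j$ be the event that, in one of the slots $0,\dots,H-2$ of frame $j$, the intruder is in a cell that was not known when the frame began. Whether frame $j$ is exploratory is independent of $B_j$. If it is exploratory and $B_j$ occurs, a new transition is stored. At most $Nn$ transitions are ever stored, so
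\[
\sum_j\Pr(B_j)\le Nn/\eta .
\]

Apply Proposition \ref{prop:frame} given the history at the start of frame $j$, which fixes $\hat P$. Here $K=\rho$, and $\delta(l_t)\le\delta^*+\mathbf 1_{B_j}$ for $t\le H-2$. By the choice of $n$,
\[
2\,\E\Delta\le2\rho NH^2\big(\E\delta^*+\Pr(B_j)\big)\le\epsilon cH/4+2\rho NH^2\Pr(B_j).
\]
Exploration adds at most $\eta cNH=\epsilon cH/4$ to the expected cost of the frame, and slot $H$ adds $cN\le\epsilon cH/4$. The policy $\mu$ pays at least $cH$ on the frame. So the expected cost of $\pi$ on frame $j$ is at most $\rho+\epsilon$ times that of $\mu$, plus $2\rho NH^2\Pr(B_j)$. Summing over frames, and allowing for an incomplete last frame, leaves the additive term
\[
2\rho N^2H^2n/\eta+(N+1)H=O\big(N^{12}/(c^2\epsilon^7)\big).\qedhere
\]
\end{proof}

\section{Analysis for multiple intruders}
\label{app:multi}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{thm:multi}(i)]
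Fix a frame and an informed policy $\mu$. A superscript $\mathcal G$ refers to the copy of the algorithm for group $\mathcal G$. In an inner slot, $\pi$ pays at most $h\sum_{\mathcal G}(\kappa|A^{\mathcal G}_t|+\I{t\text{ is not tracked by copy }\mathcal G})$. By Lemma \ref{lem:rc} with $\beta=1$, its expected cost on the inner slots is at most
\begin{equation}
\label{eq:groups}
h\sum_{\mathcal G}\E\sum_{t=1}^{H-1}\gamma^t\big(4E^{\mathcal G}_t+2M^{\mathcal G}_t\big).
\end{equation}

Suppose that in slot $t$, copy $\mathcal G$ gives sensor $i$ the regular timer $t+u$. Condition on $\mathcal F_t$ and measure discounted costs in units of $\gamma^t$. This timer contributes $X=\kappa\gamma^u\I{t+u<H}$ to the sum of the $E^{\mathcal G}$ terms. Its expected contribution to the sum of the $M^{\mathcal G}$ terms is at most $Y=\sum_{j=1}^{u-1}\gamma^jp_j$. The minimality of $u$ in \eqref{eq:balance} gives $Y\le\kappa\gamma^{u-1}$.

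On the inner slots among $t+1,\dots,t+u$, charge $\mu$ an amount $\kappa$ for each wake-up of $i$, and $1$ for each visit to $i$ by a member of $\mathcal G$ that $\mu$ misses. Let $Z$ be the conditional expectation of the discounted charge. The first wake time $t+v$ of $i$ after $t$ under $\mu$ is $\mathcal F_t$-measurable.
\begin{itemize}
\item If $v<u$, then $Z\ge\kappa\gamma^{u-1}\ge\max(X,Y)$.
\item If $v\ge u$, then $Z\ge Y$. If moreover $t+u<H$, then $Z\ge\kappa\gamma^u$. This follows from the wake-up when $v=u$, and from the first condition in \eqref{eq:balance} when $v>u$.
\end{itemize}
Thus $4X+2Y\le6Z$ in all cases. For fixed $\mathcal G$ and $i$, the intervals $t+1,\dots,t+u$ are disjoint. So each missed visit of $\mu$ is charged at most once, and each of its wake-ups at most once per group, for a total of at most $h\kappa=c$. Hence \eqref{eq:groups} is at most $6h$ times the expected cost of $\mu$ on the frame. Slot $H$ and the sum over frames are handled as in Theorem \ref{thm:main}.
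\end{proof}

\subsection{Blind states}

Our lower bounds are easiest to describe with \emph{blind states}. These are states of an intruder's chain that have no sensor, so that an intruder in one of them is always missed. Initial states are never blind. The next lemma converts such an instance into an ordinary one.

\begin{lemma}
\label{lem:blind}
Consider an instance with $\gamma<1$, $k\ge1$ intruders, $N$ ordinary cells and some blind states. Replace each blind state by $\Lambda\ge k(cN+k)/(c(1-\gamma))$ new cells with sensors. In every slot that an intruder spends in that state, it occupies one of these cells, chosen uniformly and independently. Then $J^*_\gamma$ is unchanged and $J^\circ_\gamma$ does not increase.
\end{lemma}

\begin{proof}
Neither value increases, because the new sensors can sleep forever. Conversely, let $\pi$ be admissible in the new instance. In the old instance, let $\pi'$ simulate $\pi$, reporting to it that the new sensors see nothing. Under $\pi$, let $n_t$ be the number of new sensors awake in slot $t$, and let $\sigma$ be the first slot in which one of them makes a detection. The two runs agree before $\sigma$, except that $\pi'$ does not pay for the new sensors. Therefore
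\[
J_\gamma(\pi')\le J_\gamma(\pi)-c\,\E\sum_{1\le t\le\sigma}\gamma^tn_t+\frac{cN+k}{1-\gamma}\,\E\gamma^\sigma .
\]
Since $\Pr(\sigma=t\mid\mathcal F_{t-1})\le\I{\sigma\ge t}\,kn_t/\Lambda$, we have $\E\gamma^\sigma\le(k/\Lambda)\,\E\sum_{1\le t\le\sigma}\gamma^tn_t$. Hence $J_\gamma(\pi')\le J_\gamma(\pi)$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:multi}(ii)]
\emph{Construction.} Let $L=\lfloor\sqrt k\rfloor-1$, so that $L(L+1)\le k$. Take large integers $r$ and $n$, and set $T=r^L$ and $c=1/n$. For each level $\ell=1,\dots,L$, split the slots $1,\dots,T$ into consecutive \emph{blocks} of length $r^\ell$. The \emph{window} of a block consists of the $Lr^\ell$ slots that follow it. Each level has $L+1$ intruders of its own, which take its blocks in rotation. An intruder's window thus ends just before its next block begins.

A \emph{type} is a pair $z=(t,j)\in\{1,\dots,T\}\times\{1,\dots,L\}$. For each block of level $\ell$, fix a bijection $z\mapsto T_\ell(z)$ from the $Lr^\ell$ types with $t$ in the block onto its window. There is a cell $(z,y)$ for each type $z$ and each $y\in\{1,\dots,n\}$.

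On entering one of its blocks, an intruder of level $\ell$ draws a fresh uniform \emph{label} $y$. It spends the block in blind states that record the time and the label. In slot $T_\ell(z)$ of the window, it is in cell $(z,y)$. In all other slots up to $(L+1)T$, it is in a private cell indexed by the time, and afterwards it rests in a final private cell. Its state determines the time and the current label, so its motion is a homogeneous Markov chain. Any unused intruders rest in private cells throughout.

\emph{An informed policy.} For $z=(t,j)$, wake sensor $(z,y)$ in slot $t$. The labels of the $L$ blocks containing $t$ are then visible, and they determine all visits to this cell. From then on, wake the sensor exactly when it is visited. Do the same for the private cells, whose visits are deterministic. The first wake-ups cost at most $LTnc=LT$, and the intruders spend $LT$ slots in blind states in total. So
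\[
J^\circ_\gamma\le2LT+kc/(1-\gamma).
\]

\emph{Admissible policies.} Put $T_0(z)=t$. Call $z=(t,j)$ \emph{good} if, for every $\ell\ge1$, the slot $T_{\ell-1}(z)$ lies in the block of level $\ell$ that contains $t$. This always holds for $\ell=1$. For $\ell\ge2$ we have $t<T_{\ell-1}(z)<t+(L+1)r^{\ell-1}$, so it fails for at most a fraction $(L+1)/r$ of the types. Hence at least $LT(1-L^2/r)$ types are good. A good type satisfies $T_0(z)<T_1(z)<\dots<T_L(z)$.

Fix a good $z$, a value $y$ and a level $\ell$. At the end of slot $T_{\ell-1}(z)$, the level-$\ell$ intruder responsible for $z$ has been in blind states ever since it drew its label. The next wake time of sensor $(z,y)$ is therefore independent of that label. If this wake time is at most $T_\ell(z)$, the sensor pays $c=1/n$. Otherwise it misses the intruder in slot $T_\ell(z)$ with probability $1/n$. These costs fall in the slots $T_{\ell-1}(z)+1,\dots,T_\ell(z)$, so they are distinct for distinct $(z,y,\ell)$. Thus
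\[
J^*_\gamma\ge\gamma^{(L+1)T}L^2T\,(1-L^2/r).
\]
Choose $r$ large, then $\gamma$ close to $1$, then $n$ large. The ratio of the two bounds approaches $L/2>\sqrt k/2-1$. Lemma \ref{lem:blind} removes the blind states.
\end{proof}

\section{Lower bounds for one intruder}
\label{app:lower}

\subsection{Hardness of approximation}

We use the following consequence of the APX-hardness of maximum cut on cubic graphs \cite{ak,bk}. There is $\xi>0$ such that it is NP-hard to approximate the maximum cut size of an $n$-vertex $3$-regular graph within an additive error $\xi n$.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Fix $\eta\le\min(\xi/36,1/4)$ with $1/\eta$ a positive integer. Put $q=\eta^{-2}$ and $T=4+q^2$. Fix a rational $\gamma<1$ with $1-\gamma^T\le\eta^2$, and let $\epsilon_0=\eta^2(1-\gamma)$. All of these are constants. Given a cubic graph on $n$ vertices, with $n$ large, set $c=(2-3\eta/2)/n$.

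\emph{Construction.} Greedily find a proper colouring $\chi$ with colours $1,\dots,4$, and direct every edge towards its higher colour. Generate a random directed path as follows. It starts at $v$ with probability $(1-\eta\operatorname{indeg}(v))/n$, and is empty with the remaining probability. From a vertex, it continues to each out-neighbour with probability $\eta$, and otherwise stops. By induction on the colour, each vertex lies on the path with probability exactly $1/n$. So each edge is used with probability $\eta/n$. The path has at most four vertices, and it has three or more with probability at most $9\eta^2$.

Partition the vertices into $\lceil n/q\rceil$ buckets of size at most $q$. There is a start cell, a cell for each vertex, and an \emph{exit cell} for each bucket. For each $v$ on the path, the intruder is in cell $v$ in slot $\chi(v)$. If the path is nonempty, the intruder later visits the exit cell of the bucket of its last vertex, in one slot chosen uniformly from $5,\dots,T$. Between visits it is in blind states that record the current time and the place and time of the next visit. When no visit remains, it enters an absorbing blind state. This is a Markov chain with $O(n)$ states, and Lemma \ref{lem:blind} turns it into an ordinary instance of polynomial size with the same $J^*_\gamma$.

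\emph{Removing the discount.} We may assume that no sensor wakes after slot $T$. For a policy, let $D\le5$ be the expected number of detections and $C$ the expected energy cost in slots $1,\dots,T$. Let $\Sigma\ge0$ be the supremum of $D-C$ over admissible policies. Now
\[
\frac{\gamma}{1-\gamma}-J_\gamma(\pi)=\E\sum_{t=1}^T\gamma^t\big(\I{l_t\in A_t}-c|A_t|\big)
\]
lies between $\gamma^TD-C$ and $D-\gamma^TC=\gamma^T(D-C)+(1-\gamma^T)D$. Therefore
\begin{equation}
\label{eq:undisc}
\Big|\frac{\gamma}{1-\gamma}-J^*_\gamma-\Sigma\Big|\le5\eta^2 .
\end{equation}

\emph{The value of a vertex set.} Let $S$ be a set of vertices containing $\iota(S)$ edges, so that $\operatorname{cut}(S)=3|S|-2\iota(S)$. Let $f(S)$ be the probability that the path meets $S$. The number of maximal runs of $S$-vertices on the path has mean $(|S|-\eta\,\iota(S))/n$. This number is positive exactly when the path meets $S$. It is at most $2$, and equals $2$ only if the path has at least three vertices. By the choice of $c$,
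\begin{equation}
\label{eq:cut}
\frac{\eta\operatorname{cut}(S)}{2n}-9\eta^2\le\frac{|S|}n+f(S)-c|S|\le\frac{\eta\operatorname{cut}(S)}{2n}.
\end{equation}
Let $\operatorname{cut}^*$ denote the maximum cut size.

\emph{Lower bound on $\Sigma$.} Let $S$ attain $\operatorname{cut}^*$. Wake each $v\in S$ in slot $\chi(v)$ only, and wake all exit sensors in slot $4$. If the intruder has been detected at a vertex, at most $40$ vertices can end its path, and we keep their exit sensors awake through slot $T$. All other exit sensors sleep forever. Then $D=|S|/n+f(S)$ and $C\le c|S|+2/q+o(1)$ as $n\to\infty$. By \eqref{eq:cut},
\[
\Sigma\ge\eta\operatorname{cut}^*/(2n)-11\eta^2-o(1).
\]

\emph{Upper bound on $\Sigma$.} It suffices to consider a deterministic policy. Let $S$ be the set of vertex sensors whose first wake time is at most $4$. This set is fixed in slot $0$. The vertex sensors cost at least $c|S|$ and make at most $|S|/n$ detections in expectation. A detection at an exit cell that follows an earlier detection has probability at most $f(S)$.

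It remains to bound the probability that the first detection after slot $0$ occurs at an exit cell. Let $\sigma_t$ be the probability that there is no detection in slots $1,\dots,t-1$. On that event, a deterministic set of $n_t$ exit sensors is awake in slot $t$. So the exit sensors cost at least $c\sum_tn_t\sigma_t$. The intruder is in a given exit cell in a given slot with probability at most $(q/n)/q^2$. If $\sigma_t\ge1/q$, a first detection at an exit cell in slot $t$ thus has probability at most $n_t/(nq)\le cn_t\sigma_t$. Since $\sigma_t$ is nonincreasing, first detections in the slots with $\sigma_t<1/q$ have total probability below $1/q$. Altogether $D-C\le|S|/n+f(S)-c|S|+1/q$, and \eqref{eq:cut} gives
\[
\Sigma\le\eta\operatorname{cut}^*/(2n)+\eta^2 .
\]

\emph{Conclusion.} Since $J^*_\gamma\le1/(1-\gamma)$, a $(1+\epsilon_0)$-approximation of $J^*_\gamma$ has additive error at most $\eta^2$. With \eqref{eq:undisc} and the two bounds on $\Sigma$, it determines $\eta\operatorname{cut}^*/(2n)$ within $18\eta^2$ for large $n$. It therefore determines $\operatorname{cut}^*$ within $36\eta n\le\xi n$.
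\end{proof}

\subsection{The informed benchmark and the earlier policies}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Fix $\lambda\in(0,1)$ and $\theta>1$. Let $c=\theta/n$ and $\gamma=1-n^{-1/2}$, with $n\to\infty$. There is a start cell, and there are blind states $b_1,\dots,b_n$ and absorbing cells $x_1,\dots,x_n$. From $b_j$, the intruder moves to $x_j$ with probability $\lambda$ and otherwise stays. From the start cell, it picks $j$ uniformly and moves as if from $b_j$. Its arrival time $\sigma$ at $x_j$ is geometric and independent of $j$. We remove the blind states by Lemma \ref{lem:blind}.

An informed policy can wake all the sensors $x_i$ in slot $1$ and then keep only $x_j$ awake. Hence
\begin{equation}
\label{eq:inf}
J^\circ_\gamma\le\theta+1/\lambda+o(1).
\end{equation}

\emph{The optimal cost.} Consider a deterministic admissible policy in the instance with blind states. Let $\mathcal W_i$ be the set of slots $t\ge1$ in which $x_i$ wakes if nothing is ever detected. For a set $\mathcal W$ of slots, let $D(\mathcal W)$ be its first element that is at least $\sigma$, or $\infty$ if there is none. Define
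\[
F(\mathcal W)=\E\sum_{1\le t\le D(\mathcal W)}\gamma^t\big(1+\theta\,\I{t\in\mathcal W}\big).
\]
Up to slot $D(\mathcal W_i)$, sensor $x_i$ wakes exactly in the slots of $\mathcal W_i$, because all these timers are set before $\sigma$. If $j=i$, the intruder is missed in every slot from $1$ to $D(\mathcal W_i)-1$. So the policy costs at least $\frac1n\sum_iF(\mathcal W_i)-1$. It follows that $J^*_\gamma\ge F^*-1$, where $F^*=\inf_{\mathcal W}F(\mathcal W)$.

If $s=\min\mathcal W$, memorylessness gives $F(\mathcal W)\ge\sum_{t=1}^s\gamma^t+\theta\gamma^s+\gamma^s(1-\lambda)^sF^*$. The coefficient of $F^*$ is at most $1-\lambda$, so
\[
F^*\ge\inf_{1\le s\le\infty}\frac{\sum_{t=1}^s\gamma^t+\theta\gamma^s}{1-\gamma^s(1-\lambda)^s}.
\]
For any fixed $s_0$, the terms with $s>s_0$ are at least $s_0-o(1)$. Writing $\nu=-\ln(1-\lambda)$, we obtain
\[
\liminf_{n\to\infty}F^*\ge\inf_{s\ge1}\frac{s+\theta}{1-e^{-\nu s}} .
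\]
For small $\lambda$, choose $\theta=(e-2)/\nu$. The inequality $e^{1-y}\ge2-y$ at $y=\nu s$ shows that the right-hand side is at least $e/\nu$. With \eqref{eq:inf},
\[
\liminf_{n\to\infty}\frac{J^*_\gamma}{J^\circ_\gamma}\ge\frac{e/\nu-1}{(e-2)/\nu+1/\lambda},
\]
which tends to $e/(e-1)$ as $\lambda\to0$.

\emph{FCR and \qmdp{}.} Now take $\theta=1/\lambda$. By Theorem \ref{thm:main} and \eqref{eq:inf}, $J^*_\gamma\le2\rho/\lambda+o(1)$. After slot $0$, every cell has prior probability at most $1/n<c$. So FCR never wakes a sensor, and its cost $\gamma/(1-\gamma)$ tends to infinity.

Under \qmdp{}, the sensors added by Lemma \ref{lem:blind} never wake, since a wake-up costs $c$ and saves at most $1/\Lambda<c$. Consider sensor $x_i$, with $n$ so large that $c\le\lambda$. Its informed value is $c\gamma/(1-\gamma)$ at $x_i$ and at the copies of $b_i$, and is zero on the other branches. As long as all of $x_1,\dots,x_n$ have stayed awake and nothing has been detected, the belief gives probability $1/n$ to $j=i$, and $[pP^u]_{x_i}\ge\lambda/n$ for all $u\ge1$. Increasing $u$ by one then increases \eqref{eq:qmdp} by at least
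\[
\gamma^u\big(\lambda-(1-\gamma)\theta-c\big)/n,
\]
which is positive for large $n$. So \qmdp{} chooses $u=1$ and keeps all $n$ sensors awake until slot $\sigma$. Its cost is at least $\theta\,\E\sum_{t=1}^\sigma\gamma^t$, which tends to $1/\lambda^2$. Letting $\lambda\to0$ completes the proof.
\end{proof}

\end{document}
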